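# Dimension-Free Minimax Regret in Semiparametric Contextual Pricing via Quantile Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to customers with values $v_t=\mathsf c_t^\top\theta_*+\xi_t$ and sees only whether they buy. Both $\theta_*\in\mathbb R^d$ and the $\beta$-smooth noise law are unknown. For strongly unimodal revenue and $\beta\ge2$, Fan, Han, Lv, Xu and Zhou (2026) proved regret $\widetilde O(R_T+\sqrt{dT})$, where $R_T=T^{\frac{2\beta-1}{4\beta-3}}$, and a lower bound $\Omega(R_T)$. Under the same assumptions we prove regret $O(R_T)$, with no logarithmic factor and no dependence on $d$. This determines the minimax regret up to constants in every dimension. Our policy runs in polynomial time, allows adaptively chosen contexts, and needs no curvature constants. The method also lowers the cost of an $s$-sparse utility from $s\sqrt T$ to $s\log(dT)$, and that of a $\gamma$-Hölder utility from $T^{\frac{d+2\gamma}{d+4\gamma}}$ to the optimal $T^{\frac d{d+2\gamma}}$. Finally, we replace unimodality by a margin condition with exponent $\alpha$. For $1/\beta<\alpha\le1/2$ the minimax regret is $\widetilde\Theta(R_T+\min\{\sqrt{dT},T^{3/4}\})$. For $\alpha<1/\beta$ and $\beta>2$, the rate $R_T$ is unattainable.

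## 1. Introduction

A seller who personalizes prices must learn how features shift willingness to pay and how demand responds to price. In the semiparametric model, customer $t$ has value
$$v_t=u_t+\xi_t,\qquad u_t=\mu_*(\mathsf c_t),$$
where the context $\mathsf c_t$ is observed. The utility map $\mu_*$ and the noise tail $g(z)=\mathbb P(\xi_t\ge z)$ are unknown. A price $p$ earns expected revenue $r(u_t,p)=p\,g(p-u_t)$ and reveals only whether $v_t\ge p$.

For smooth $g$, strongly unimodal revenue and unrestricted contexts, the best guarantee we know of belongs to the ORBIT policy of Fan et al. (2026). It estimates $u_t$ from rounds with uniformly random prices, and learns the optimal price as a function of that estimate. Accuracy $\eta$ takes about $d/\eta^2$ such rounds and then loses $T\eta^2$. This tradeoff produces the term $\sqrt{dT}$.

The tradeoff can be avoided. The price that sells with probability $q$ is
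$$u_t+h(q),\qquad h=g^{-1},$$
which is linear in the two unknowns. If the seller aims at probability $q$, the difference between the purchase indicator and $q$ is a stochastic gradient for both. Every round is therefore informative, including rounds with nearly optimal prices. Choosing the right $q$ requires only one more function of one variable: the noise density at the point $h(q)$.

### 1.1 Our contributions

Throughout, $R_T=T^{\frac{2\beta-1}{4\beta-3}}$.

**The exact minimax order under linear utility.** Our policy QUILT (quantile inverse-demand learning and tracking) has regret $O(R_T)$ under the assumptions of Fan et al. (2026); see Theorem 2. It improves their guarantee in three ways.

First, the term $\sqrt{dT}$ disappears. That term dominates their bound once $d>T^{1/(4\beta-3)}$, for example $d>T^{1/9}$ when $\beta=3$, and makes it trivial when $d\ge T$.

Second, all logarithmic factors disappear, so the upper and lower bounds agree up to a constant.

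Third, contexts may depend on past prices and purchases, and the policy needs only $T$, $\beta$ and the price and utility ranges. Fan et al. list the removal of structural tuning constants as a direction for future work.

**General utilities at the cost of regression.** For a utility class with sup-norm metric entropy $H$, we obtain regret $O(R_T+\inf_\eta\{H(\eta)+T\eta^2\})$, with no assumption on the distribution of contexts (Theorem 3).

**The role of unimodality.** The horizon rate $R_T$ does not require a unique optimal price or curvature at the optimum. It suffices that the $\varepsilon$-optimal prices have measure $O(\varepsilon^\alpha)$ for some $\alpha>1/\beta$ (Theorem 4), and this threshold is sharp. Freedom from the dimension does rely on unimodality: two peaks already force regret of order $\min\{\sqrt{dT},T^{3/4}\}$ (Theorem 5).

| Utility | Revenue | Earlier bound | This paper |
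|---|---|---|---|
| Linear | strongly unimodal | $\widetilde O(R_T+\sqrt{dT})$ | $\Theta(R_T)$ |
| $s$-sparse | strongly unimodal | $\widetilde O(R_T+s\sqrt T)$ | $O(R_T+s\log(dT))$ |
| $\gamma$-Hölder | strongly unimodal | $\widetilde O(R_T+T^{\frac{d+2\gamma}{d+4\gamma}})$ | $\Theta(R_T+T^{\frac d{d+2\gamma}})$ |
| Linear | margin, $\frac1\beta<\alpha\le\frac12$ | $\widetilde O(T^{\frac{\beta+1}{2\beta+1}})$, fixed $d$ | $\widetilde\Theta(R_T+\min\{\sqrt{dT},T^{3/4}\})$ |

*Table 1. The first three earlier bounds are from Fan et al. (2026); the second and third assume i.i.d. contexts with a coverage condition. The fourth is from Gong et al. (2026). Our policies for the last three rows enumerate finite covers and are not computationally efficient.*

### 1.2 Related works

With a known noise law and suitable concavity, regret $O(d\log T)$ is possible (Xu and Wang 2021). Unknown noise was studied by Fan, Guo and Yu (2024) and Tullii et al. (2024), and with nonparametric utility by Chen et al. (2024). Wang and Chen (2025) found the exponent $3/5$ for $\beta=2$.

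Fan et al. (2026) is the closest work. We use its model, its local-concavity lemma and its lower bound. Zou et al. (2026) extend ORBIT to markets whose state evolves with purchases. Gong et al. (2026) drop all shape conditions and show that the minimax exponent becomes $(\beta+1)/(2\beta+1)$. Chai et al. (2026) obtain $\widetilde O(T^{\max\{1/2,3/(2\beta+1)\}})$ under the additional assumption of i.i.d. diverse features, which excludes the hard instances of our setting. These four papers all estimate the utility in separate exploration rounds. Dimension-free regret for a parametric demand model appears in Chai et al. (2024).

Our ingredients have well-known origins. Treating the sale probability as the decision is classical (Bulow and Roberts 1989). Our tracking step is online gradient descent (Zinkevich 2003) on the quantile loss (Koenker and Bassett 1978). It descends from Robbins and Monro (1951) and is used in online conformal prediction (Gibbs and Candès 2021). Its analysis uses monotonicity as the Isotron does (Kalai and Sastry 2009). We estimate the density by one-point perturbation (Flaxman et al. 2005) and the forecaster of Vovk (2001) and Azoury and Warmuth (2001), with multiscale features in the spirit of Gaillard and Gerchinovitz (2015).

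Section 6 builds on EXP4 (Auer et al. 2002), least-squares reward estimates (Dani et al. 2007), and margin and zooming conditions for continuous actions (Auer et al. 2007; Krishnamurthy et al. 2020). Its $T^{3/4}$ term parallels a rate of Abe and Long (1999).

*Organization.* Section 2 gives the model. Section 3 analyzes QUILT for an arbitrary tracker, and Section 4 proves the main theorem. Sections 5 and 6 treat general utilities and multimodal revenue. The remaining proofs are in the appendices.

*Notation.* We write $\mathsf P$ for projection onto $[0,1]$, and $k=\lceil\beta\rceil-1$. The norm $\|F\|_{C^a}$ is the largest among the sup norms of $F,F',\dots,F^{(\lceil a\rceil-1)}$ and the $(a-\lceil a\rceil+1)$-Hölder constant of the last derivative. The letters $c,C$ denote positive constants that depend only on the *structural constants*, meaning those in the assumptions in force. They never depend on $T$, and depend on $d$ only for Hölder utilities. Since regret is at most $T$, in upper bounds we may assume that $T$ exceeds such a constant.

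## 2. Problem formulation and assumptions

### 2.1 Dynamic pricing with binary feedback

Prices are scaled to $[0,1]$. In round $t$ a context $\mathsf c_t\in\mathcal C$ arrives, and it may depend on everything that happened earlier. The seller posts $p_t\in[0,1]$ and observes $y_t=\mathbf 1\{v_t\ge p_t\}$. The noise $\xi_t$ is a fresh draw from a fixed zero-mean law, and $v_t\in[0,1]$ almost surely for every context. Hence $u_t\in[0,1]$ and $|\xi_t|\le1$. Define
$$\Delta(u,p)=\max_{p'\in[0,1]}r(u,p')-r(u,p),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(u_t,p_t).$$
We write $\mathbb E_t$ for expectation given the past and $\mathsf c_t$, before the seller's randomization in round $t$.

### 2.2 Smoothness and revenue curvature

**Assumption A (Utility range).** A known interval $\mathcal U=[u_{\min},u_{\max}]$ contains $\mu_*(\mathcal C)$. By intersecting, we take $\mathcal U\subset[0,1]$.

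**Assumption B (Smoothness).** For some $\beta\ge2$, the tail $g$ is $\lfloor\beta\rfloor$ times continuously differentiable and $\|g\|_{C^\beta(\mathbb R)}\le L$.

**Assumption C (Strong unimodality).** For each $u\in\mathcal U$ there is $p^*(u)\in(0,1)$ such that
$$\tfrac{\sigma_r}2|p-p^*(u)|^2\le\Delta(u,p)\le\tfrac{L_r}2|p-p^*(u)|^2\qquad(p\in[0,1]).$$

These are the assumptions of Fan et al. (2026). They state B through Taylor remainders on an interval containing the noise support in its interior, which is equivalent after changing $L$. Their Lemma 1 shows that A–C imply, for some $\rho_0>0$ and all $u\in\mathcal U$,
$$|p-p^*(u)|\le\rho_0\quad\Longrightarrow\quad p\in(0,1)\ \text{ and }\ \partial_p^2r(u,p)\le-\sigma_r/2.\tag{1}$$
As they do, we count $\rho_0$ among the structural constants.

Under B, the density $f=-g'$ is bounded by $L$ and is $L$-Lipschitz. Since $v_t\in[0,1]$ has no atoms, posting $\mathsf P(x)$ reveals $\mathbf 1\{v_t\ge x\}$ almost surely, for any real $x$.

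Let $q^*(u)=g(p^*(u)-u)$ be the optimal sale probability, and let $Q=[q^*(u_{\min}),q^*(u_{\max})]$.

**Lemma 1 (Geometry in quantile coordinates).** Under A–C, $q^*(\mathcal U)=Q$. There is a structural $\tau_0>0$ such that the closed $\tau_0$-neighborhood $Q^+$ of $Q$ lies in $(0,1)$, and the following hold on $Q^+$.

1. The functions $h=g^{-1}$ and $\phi=f\circ h$ are well defined, with $\|h\|_{C^\beta}\le C$ and $\|\phi\|_{C^{\beta-1}}\le C$.
2. For every real $e$, $\ (q-g(h(q)+e))\,e\ge c\min\{e^2,|e|\}$.
3. For $u\in\mathcal U$, the revenue slope $m(u,q)=q-(u+h(q))\phi(q)$ satisfies
$$m(u,q)\,(q-q^*(u))\ge c\,(q-q^*(u))^2.$$

We call a nondegenerate interval $\mathcal W=[\underline q,\bar q]$ a *valid window* if $Q\subset\mathcal W\subset Q^+$. Assumption C allows stationary prices that are not optimal. Part 3 shows that a single valid window excludes them for all contexts.

## 3. QUILT under a quantile-tracking interface

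In this section a window $\mathcal W$ is given. A *tracker* is an online procedure that sees $\mathsf c_t$ and announces a continuous curve $P_t:\mathcal W\to\mathbb R$, its estimate of $u_t+h(\cdot)$. It then receives a target $q_t\in\mathcal W$ and the outcome $y_t$. Only its error at the target matters:
$$e_t=P_t(q_t)-u_t-h(q_t),\qquad \bar e_t=\min\{1,|e_t|\}.$$

### 3.1 Multiscale features

Choose $n=2^J$ with $T^{1/(4\beta-3)}\le n<2T^{1/(4\beta-3)}$, and put $\delta=n^{-(\beta-1)}$. Then
$$T\delta^2\le n^{2\beta-1}=n/\delta^2\le CR_T,\qquad\sqrt T\le R_T.\tag{2}$$

For $0\le l\le J$, cut $\mathcal W$ into $2^l$ equal cells. Let $\mathcal S_l$ be the space of continuous functions that are polynomials of degree at most $k$ on each cell. Let $(B_{l,j})_j$ be its Lagrange basis at the $k2^l+1$ equally spaced nodes. Define
$$\mathbf x(q)=\big(2^{-l(\beta-1)}B_{l,j}(q)\big)_{l,j}.$$
This vector is continuous in $q$ and has $O(n)$ coordinates.

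**Lemma 2.** Suppose $\mathcal W$ is valid. Then $\|\mathbf x(q)\|_2\le C$, and there are vectors $\mathbf a^*,\mathbf w^*$ such that
$$\|\mathbf a^*\|_2^2\le C,\qquad\|\mathbf w^*\|_2^2\le Cn,\qquad|\mathbf a^{*\top}\mathbf x-h|+|\mathbf w^{*\top}\mathbf x-\phi|\le C\delta\ \text{ on }\mathcal W.$$
For any sequence of at most $T$ points $q_t\in\mathcal W$,
$$\log\det\Big(I+\delta^2\sum_t\mathbf x(q_t)\mathbf x(q_t)^\top\Big)\le Cn.$$

### 3.2 The policy

**Algorithm 1 (QUILT).** Start with $\mathbf A=\delta^{-2}I$ and $\mathbf s=0$. In each round:

1. Obtain $P_t$ from the tracker. Define
$$\hat\phi_t(q)=\mathbf x(q)^\top\big(\mathbf A+\mathbf x(q)\mathbf x(q)^\top\big)^{-1}\mathbf s,\qquad M_t(q)=q-P_t(q)\hat\phi_t(q).$$
2. If $M_t(\underline q)\ge0$, set $q_t=\underline q$. Otherwise, if $M_t(\bar q)\le0$, set $q_t=\bar q$. Otherwise, find by bisection a point $q_t$ with $|M_t(q_t)|\le\delta$.
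3. Draw a fair sign $b_t\in\{\pm1\}$, post $p_t=\mathsf P(P_t(q_t)+\delta b_t)$, and observe $y_t$.
4. Put $Y_t=-b_ty_t/\delta$ and $\mathbf x_t=\mathbf x(q_t)$. Add $\mathbf x_t\mathbf x_t^\top$ to $\mathbf A$ and $Y_t\mathbf x_t$ to $\mathbf s$. Pass $(q_t,y_t)$ to the tracker.

The prediction $\hat\phi_t(q_t)$ is that of the Vovk–Azoury–Warmuth forecaster with regularizer $\lambda=\delta^{-2}$. We use its deterministic guarantee (Vovk 2001, Theorem 1): for every sequence with $|Y_t|\le Y$ and every $\mathbf w$,
$$\sum_t(\hat\phi_t(q_t)-Y_t)^2-\sum_t(\mathbf w^\top\mathbf x_t-Y_t)^2\le\lambda\|\mathbf w\|_2^2+Y^2\log\det\Big(I+\lambda^{-1}\sum_t\mathbf x_t\mathbf x_t^\top\Big).\tag{3}$$

### 3.3 Conditional regret guarantee

**Theorem 1.** Under A–C, run Algorithm 1 for at most $T$ rounds with a valid window and any tracker. Then
$$\mathbb E\sum_t\Delta(u_t,p_t)\le C\Big(R_T+\mathbb E\sum_t\bar e_t^2\Big).$$

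*Proof.* We first bound the error in the density. Let $z_t=h(q_t)+e_t$. Then
$$\bar Y_t:=\mathbb E_tY_t=\frac{g(z_t-\delta)-g(z_t+\delta)}{2\delta}$$
is the average of $f$ over $[z_t-\delta,z_t+\delta]$. Hence $|\bar Y_t-\phi(q_t)|\le L(\bar e_t+\delta)$.

Apply (3) with $\mathbf w=\mathbf w^*$ and $Y=1/\delta$. By Lemma 2 its right side is at most $Cn/\delta^2$. Both predictions are fixed before $(b_t,\xi_t)$ is drawn, so the conditional variance of $Y_t$ cancels in expectation:
$$\mathbb E\sum_t(\hat\phi_t(q_t)-\bar Y_t)^2\le\mathbb E\sum_t(\mathbf w^{*\top}\mathbf x_t-\bar Y_t)^2+Cn/\delta^2.$$
The approximation bound in Lemma 2 and (2) now give
$$\mathbb E\sum_t(\hat\phi_t(q_t)-\phi(q_t))^2\le C\Big(R_T+\mathbb E\sum_t\bar e_t^2\Big).\tag{4}$$

Next we bound the loss in one round. Put $q^*=q^*(u_t)$, which lies in $\mathcal W$. In each of the three cases of step 2, $M_t(q_t)(q_t-q^*)\le\delta|q_t-q^*|$. Subtracting this from Lemma 1(3) yields
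$$c|q_t-q^*|\le\delta+|m(u_t,q_t)-M_t(q_t)|=\delta+\big|P_t(q_t)(\hat\phi_t(q_t)-\phi(q_t))+e_t\phi(q_t)\big|.$$
Since $p^*(u_t)=u_t+h(q^*)\in[0,1]$ and $h$ is Lipschitz,
$$|p_t-p^*(u_t)|\le\delta+|e_t|+C|q_t-q^*|.$$
If $|e_t|\le1$, then $|P_t(q_t)|\le3$, and Assumption C gives
$$\Delta(u_t,p_t)\le C\big(\delta^2+\bar e_t^2+(\hat\phi_t(q_t)-\phi(q_t))^2\big).$$
If $|e_t|>1$, the same bound holds because $\Delta\le1$. Sum over $t$ and use (2) and (4). ∎

The next lemma shows that the purchase outcome steers the tracker in the right direction.

**Lemma 3 (Drift).** Suppose $\mathcal W$ is valid and $T$ exceeds a structural constant. Let $P_t^*$ be any number fixed before $(b_t,\xi_t)$ is drawn, with $|P_t^*-u_t-h(q_t)|\le\eta$. Then
$$\mathbb E_t\big[(q_t-y_t)(P_t(q_t)-P_t^*)\big]\ge c\,\bar e_t^2-C(\eta^2+\delta^2).$$

*Proof.* Let $d_t=q_t-\mathbb E_ty_t$. It differs from $q_t-g(h(q_t)+e_t)$ by at most $L\delta$. By Lemma 1(2),
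$$d_te_t\ge(c\bar e_t-L\delta)|e_t|\ge\tfrac c2\bar e_t^2-C\delta^2.$$
The last step uses Young's inequality when $|e_t|\le1$, and $L\delta\le c/2$ otherwise. Replacing $e_t$ by $P_t(q_t)-P_t^*$ costs at most
$$|d_t|\eta\le L(\bar e_t+\delta)\eta\le\tfrac c4\bar e_t^2+C(\eta^2+\delta^2).\qquad∎$$

## 4. The linear utility model: dimension-free minimax optimality

**Assumption D (Linear utility).** $\mu_*(\mathsf c)=\mathsf c^\top\theta_*$, with $\|\mathsf c\|_2\le1$ on $\mathcal C$ and $\|\theta_*\|_2\le C_\theta$.

We use the standard bound for online gradient descent (Zinkevich 2003). Start at zero and take steps $-\lambda\nabla_t$, optionally followed by projection onto a closed convex set containing $w$. Then
$$\sum_t\langle\nabla_t,w_t-w\rangle\le\frac{\|w\|_2^2}{2\lambda}+\frac\lambda2\sum_t\|\nabla_t\|_2^2.\tag{5}$$

### 4.1 The tracker

Starting from zero, set
$$P_t(q)=\mathsf c_t^\top\theta_t+\mathbf a_t^\top\mathbf x(q),\qquad(\theta_{t+1},\mathbf a_{t+1})=(\theta_t,\mathbf a_t)+\frac{y_t-q_t}{\sqrt T}(\mathsf c_t,\mathbf x_t).\tag{6}$$

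**Proposition 1.** Under A–D and with a valid window, this tracker satisfies $\mathbb E\sum_t\bar e_t^2\le CR_T$.

*Proof.* Use (5) with comparator $(\theta_*,\mathbf a^*)$, and put $P_t^*=u_t+\mathbf a^{*\top}\mathbf x_t$. By Lemma 2, the comparator and the gradients have bounded norm, so
$$\sum_t(q_t-y_t)(P_t(q_t)-P_t^*)\le C\sqrt T.$$
Lemma 3 with $\eta=C\delta$ gives $\mathbb E\sum_t\bar e_t^2\le C(\sqrt T+T\delta^2)$. Now use (2). ∎

### 4.2 Finding a valid window

A window requires only a coarse estimate of $g$. For that, utility forecasts need only be accurate on average during a short warm-up.

**Algorithm 2 (Warm-up with length $N_0$ and tolerance $\tau$).**

1. For $t\le N_0$, form a forecast $\hat u_t\in[0,1]$. Draw $\zeta_t$ uniformly from $[-1,1]$ and post $\mathsf P(\hat u_t+\zeta_t)$.
2. Cut $[-1,1]$ into $B=\lceil\tau^{-3}\rceil$ equal bins. On bin $I$, set $\hat g=\frac B{N_0}\sum_{t\le N_0}y_t\mathbf 1\{\zeta_t\in I\}$.
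3. For $u\in\{u_{\min},u_{\max}\}$, let $\hat p(u)$ maximize $p\,\hat g(p-u)$ over $\{0,1/B,\dots,1\}$. Set $\hat q(u)=\hat g(\hat p(u)-u)$.
4. Return $\mathcal W=[\hat q(u_{\min})-\tau,\ \hat q(u_{\max})+\tau]$. If this is not a nondegenerate subinterval of $[0,1]$, return $[0,1]$.

Because $|v_t-\hat u_t|\le1$, we have $\mathbb P(\hat u_t+\zeta_t\le v_t\mid v_t,\hat u_t)=(1+v_t-\hat u_t)/2$. Thus, in the warm-up,
$$\mathbb E_t[2y_t-1]=u_t-\hat u_t.\tag{7}$$

**Lemma 4.** Under A–C there is a structural $\tau_1>0$ with the following property. Let $\tau\le\tau_1$ and $\tau^{-12}\log T\le N_0\le T$. Outside an event of probability $2/T$, the window is valid whenever
$$\sum_{t\le N_0}(\hat u_t-u_t)^2\le N_0\tau^6.\tag{8}$$

For linear utility we take $N_0=\lceil\sqrt T\rceil$, $\tau=T^{-1/30}$ and $\hat u_t=\mathsf P(\mathsf c_t^\top\vartheta_t)$. Here $\vartheta_1=0$, and $\vartheta_{t+1}$ is the projection of $\vartheta_t+N_0^{-1/2}(2y_t-1)\mathsf c_t$ onto the Euclidean ball of radius $\log T$.

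### 4.3 Main result and matching lower bound

**Theorem 2 (Dimension-free regret).** Under A–D, run the warm-up above and then Algorithm 1 with the tracker (6). For every $d$, every $T$ and every adaptive choice of contexts,
$$\mathrm{Regret}(T)\le C\,T^{\frac{2\beta-1}{4\beta-3}}.$$
The constant depends only on $(\beta,L,\sigma_r,L_r,\rho_0,C_\theta)$. The policy uses only $(T,\beta,\mathcal U)$.

*Proof.* We may assume $\log T\ge C_\theta$. By (5),
$$\sum_{t\le N_0}(2y_t-1)(u_t-\mathsf c_t^\top\vartheta_t)\le C\sqrt{N_0}.$$
Each summand has magnitude at most $1+\log T$. By (7), its conditional mean is $(u_t-\hat u_t)(u_t-\mathsf c_t^\top\vartheta_t)$. This is at least $(u_t-\hat u_t)^2$, because $\hat u_t$ lies between $u_t$ and $\mathsf c_t^\top\vartheta_t$.

Azuma's inequality therefore gives, with probability at least $1-1/T$ and for large $T$,
$$\frac1{N_0}\sum_{t\le N_0}(\hat u_t-u_t)^2\le CT^{-1/4}\log^{3/2}T\le T^{-1/5}=\tau^6.$$
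For large $T$ we also have $\tau\le\tau_1$ and $\tau^{-12}\log T=T^{2/5}\log T\le N_0$. By Lemma 4, the window is valid with probability at least $1-3/T$.

The warm-up costs at most $N_0$, and invalid windows contribute at most $3$ in expectation. Given any warm-up history with a valid window, Theorem 1 and Proposition 1 bound the remaining regret by $CR_T$. ∎

Each round takes $O(d+n^2\log T)$ arithmetic operations. Indeed, $\mathbf A^{-1}$ has rank-one updates, and after rescaling $\mathcal W$ to unit length $M_t$ has a Lipschitz constant polynomial in $T$, so bisection takes $O(\log T)$ steps.

Theorem 2 of Fan et al. (2026) gives the converse. For each $\beta\ge2$ and all large $T$, every policy has regret at least $c_\beta R_T$ on some instance with $d=1$ that satisfies A–D with fixed structural constants. Padding with zeros embeds these instances in every dimension.

**Corollary 1.** Fix structural constants that admit those instances. The minimax regret under A–D is $\Theta(T^{\frac{2\beta-1}{4\beta-3}})$, uniformly in $d$.

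## 5. Broader applications beyond linear utility

Suppose $\mu_*$ belongs to a known class of functions from $\mathcal C$ to $[0,1]$. Let $H(\eta)$ be the logarithm of its sup-norm covering number at radius $\eta$.

**Theorem 3.** Under A–C with known structural constants, for every $\eta\in(0,1]$ there is a policy that satisfies, against adaptive contexts,
$$\mathrm{Regret}(T)\le C\big(R_T+H(\eta)+T\eta^2\big).$$

For $s$-sparse linear utility with $\|\mathsf c\|_\infty\le1$ and $\|\theta_*\|_1\le C_\theta$, counting supports and rounding coefficients gives $H(1/T)\le Cs\log(2dT)$. For the unit ball of $C^\gamma([0,1]^d)$, we have $H(\eta)\le C\eta^{-d/\gamma}$ (Kolmogorov and Tikhomirov 1959).

**Corollary 2.** Under A–C, the regret is $O(R_T+s\log(2dT))$ for sparse linear utility and $O(R_T+T^{\frac d{d+2\gamma}})$ for $\gamma$-Hölder utility. For suitable fixed structural constants, the second bound is minimax optimal.

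The upper bounds follow by taking $\eta=1/T$ and $\eta=T^{-\gamma/(d+2\gamma)}$. Optimality is proved in Appendix E.1.

## 6. Beyond strong unimodality

We now drop Assumptions A and C and impose only the following.

**Assumption E (Margin).** For all $u\in\mu_*(\mathcal C)$ and $\varepsilon>0$, the set $\{p\in[0,1]:\Delta(u,p)\le\varepsilon\}$ has Lebesgue measure at most $C_0\varepsilon^\alpha$.

Assumption C implies E with $\alpha=1/2$. Assumption E also permits tied peaks and jumps in the optimal price. For $\alpha<1/2$ it permits peaks with zero curvature.

**Theorem 4.** Let $\beta>2$ and $\alpha>1/\beta$. Under B, D and E with known structural constants, there is a policy that satisfies, for $T\ge2$ and adaptive contexts,
$$\mathrm{Regret}(T)\le C\big(R_T+\min\{\sqrt{dT},T^{3/4}\}\big)\log T.$$

**Theorem 5.** For suitable fixed structural constants and all large $T$, the following hold.

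1. For every $d\ge2$, every policy has regret at least $c\min\{\sqrt{dT},T^{3/4}\}$ on some instance satisfying B, D and E with $\alpha=1/2$. This holds even for one known $C^\infty$ noise law.
2. Let $\beta>2$ and $0<\alpha<1/\beta$. Every policy has regret at least $cT^{\frac{\beta+1}{2\beta+1}}$ on some instance with $d=2$ satisfying B, D and E. This holds even if $\Delta(u,p)\ge c|p-p^*(u)|^{1/\alpha}$ at every context.

Part 1 and the lower bound of Fan et al. show that Theorem 4 is sharp up to $\log T$. Part 2 shows that below the threshold $1/\beta$, the problem is as hard as the shape-free problem of Gong et al. (2026).

The proof of Theorem 4 aggregates experts. A piece of *advice* is a price $\pi\in[0,1]$ together with a nonempty set $A\subset[0,1]$ of at most $K$ *landmarks*. Given $\Lambda\ge1$, the advice is *$\varepsilon$-good at $u$* if
$$\Delta(u,\pi)\le\Lambda\varepsilon\qquad\text{and}\qquad\operatorname{dist}(p,A)^\beta\le\Lambda(\Delta(u,p)+\varepsilon)\ \text{ for all }p\in[0,1].\tag{9}$$
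The landmarks tell the seller where revenue must be resolved finely.

**Proposition 2 (Aggregation).** Assume B, and let $1/T\le\varepsilon\le1/2$. Suppose $N\ge2$ experts give advice after seeing each context. Suppose that on every sample path some expert is $\varepsilon$-good at $u_t$ in all rounds. Then an explicit policy has regret at most $C(T\varepsilon+\sqrt{T\log T\log N})$, where $C$ depends only on $(\beta,L,K,\Lambda)$.

**Proposition 3 (A small family of advice maps).** Let $\beta>2$ and $\alpha>1/\beta$. There are structural $K,\Lambda$ such that, for every $\varepsilon\in(0,1/2]$, some family of at most
$$\exp\big(C\varepsilon^{-1/(2\beta-2)}\log(1/\varepsilon)\big)$$
maps from $[0,1]$ to advice has the following property. For each instance satisfying B and E, one map sends $\tilde u$ to advice that is $\varepsilon$-good at $u$ whenever $u\in\mu_*(\mathcal C)$ and $|\tilde u-u|\le\varepsilon$.

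Covering the tails themselves would have log-size $\varepsilon^{-1/\beta}$. The smaller exponent in Proposition 3 is what yields $R_T$.

## 7. Discussions

Under strong unimodality, the minimax cost of pricing with a norm-bounded linear utility is the cost of learning the noise density. The utility can be learned from ordinary sales at lower-order cost. Without unimodality the horizon exponent survives above the margin threshold, but the dimension matters again.

Three questions remain. We do not settle the boundary case $\alpha=1/\beta$ for $\beta>2$. We have no efficient version of the policy in Theorem 4. Finally, all our policies take $\beta$ as an input.

## References

- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Auer, Ortner, Szepesvári (2007). Improved rates for the stochastic continuum-armed bandit problem. COLT.
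- Azoury, Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning.*
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Bulow, Roberts (1989). The simple economics of optimal auctions. *J. Political Economy.*
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning.*
- Chai, Duan, J. Fan, Wang (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. Preprint.
- Chai, Duan, J. Fan, Wang (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- Chen et al. (2024). Dynamic contextual pricing with doubly non-parametric random utility models. arXiv:2405.06866.
- Dani, Hayes, Kakade (2007). The price of bandit information for online optimization. NeurIPS.
- J. Fan, Guo, Yu (2024). Policy optimization using semiparametric models for dynamic pricing. *JASA.*
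- Y. Fan, Han, Lv, Xu, Zhou (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Flaxman, Kalai, McMahan (2005). Online convex optimization in the bandit setting. SODA.
- Gaillard, Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. COLT.
- Gibbs, Candès (2021). Adaptive conformal inference under distribution shift. NeurIPS.
- Gong, Zhang, Miao, Zhang (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- Kalai, Sastry (2009). The Isotron algorithm. COLT.
- Koenker, Bassett (1978). Regression quantiles. *Econometrica.*
- Kolmogorov, Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk.*
- Krishnamurthy, Langford, Slivkins, Zhang (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR.*
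- Robbins, Monro (1951). A stochastic approximation method. *Ann. Math. Statist.*
- Tullii, Gaucher, Merlis, Perchet (2024). Improved algorithms for contextual dynamic pricing. NeurIPS.
- Vovk (2001). Competitive on-line statistics. *Int. Statist. Review.*
- Wang, Chen (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint.
- Xu, Wang (2021). Logarithmic regret in feature-based dynamic pricing. NeurIPS.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.
- Zou, Li, Zheng (2026). Pricing today, shaping tomorrow. arXiv:2611.00719.

## Appendix A. Proof for Section 2

**Proof of Lemma 1.** The maximizer is unique, so $z^*(u)=p^*(u)-u$ is continuous and $Z=z^*(\mathcal U)$ is an interval.

One of the prices $0,1$ is at distance at least $1/2$ from $p^*(u)$, and both have nonnegative revenue. Assumption C therefore gives $r(u,p^*(u))\ge\sigma_r/8$. The first-order condition $g(z^*)=p^*f(z^*)$ then gives $f\ge\sigma_r/8$ on $Z$.

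Put $\rho=\min\{\rho_0,\sigma_r/(32L)\}$ and $\tau_0=\rho\sigma_r/16$. Then $f\ge\sigma_r/16$ within distance $2\rho$ of $Z$. On that set define $\psi(z)=g(z)/f(z)-z$, so that
$$\partial_pr(u,u+z)=f(z)(\psi(z)-u),\qquad\psi(z^*(u))=u.\tag{10}$$

For $z'\in Z$ and $0<|z-z'|\le\rho$, apply (1) and (10) at the utility $\psi(z')$. This gives
$$\frac{\psi(z)-\psi(z')}{z-z'}\le-\frac{\sigma_r}{2L}.\tag{11}$$
By moving along $Z$ in steps of length at most $\rho$, we extend (11) to every $z'\in Z$ and every $z\ne z'$ within $\rho$ of $Z$. In particular, $z^*$ is decreasing and $q^*$ is increasing, so $q^*(\mathcal U)=g(Z)=Q$.

By the choice of $\tau_0$, each $q\in Q^+$ lies in $(0,1)$ and has a unique preimage $h(q)$, which is within $\rho$ of $Z$. Part 1 follows from $h'=-1/(f\circ h)$, the chain rule, and the lower bound on $f$.

Part 2 holds because $g$ is nonincreasing and $f\ge\sigma_r/16$ within $\rho$ of $h(q)$.

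For part 3, write $m(u,q)=\phi(q)\big(\psi(h(q))-\psi(z^*(u))\big)$. Then use (11), $\phi\ge\sigma_r/16$ and $h'\le-1/L$. ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1 Proof of Lemma 2

At each point, at most $k+1$ basis functions of each level are nonzero, and they are bounded by a constant depending on $k$. The level-$l$ block of $\mathbf x(q)$ thus has squared norm at most $C4^{-l(\beta-1)}$, which is summable in $l$.

Let $\mathcal I_l$ be interpolation onto $\mathcal S_l$, and let $\mathcal I_{-1}=0$. On each cell, $\mathcal I_l$ is bounded in sup norm and reproduces polynomials of degree $k$. Taylor's theorem gives
$$\|\mathcal I_lF-F\|_\infty\le C\|F\|_{C^a}2^{-la}\qquad(a\in\{\beta-1,\beta\}).$$
The spaces are nested, so $\mathcal I_lF-\mathcal I_{l-1}F$ lies in $\mathcal S_l$. Its nodal values are at most $C\|F\|_{C^a}2^{-la}$ in magnitude. Telescoping expresses $\mathcal I_JF$ in the features $\mathbf x$.

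For $F=h$ and $a=\beta$, the level-$l$ coefficients are $O(2^{-l})$, so $\|\mathbf a^*\|_2^2\le C\sum_l2^l4^{-l}\le C$. For $F=\phi$ and $a=\beta-1$, they are $O(1)$, so $\|\mathbf w^*\|_2^2\le Cn$. Both approximation errors are at most $C\delta$.

The level-$l$ diagonal block of $\delta^2\sum_t\mathbf x(q_t)\mathbf x(q_t)^\top$ has size $k2^l+1$. By (2), its trace is at most $Cn^{2\beta-1}4^{-l(\beta-1)}$. Fischer's determinant inequality and the AM–GM inequality bound the log determinant by
$$\sum_{l=0}^J(k2^l+1)\log\big(1+C(n/2^l)^{2\beta-1}\big)\le C\sum_{l=0}^J2^l(1+J-l)\le Cn.\qquad∎$$

### B.2 Proof of Lemma 4

Fix a bin $I$. The variable $By_t\mathbf 1\{\zeta_t\in I\}$ lies in $[0,B]$. Its conditional mean is the average of $g(\zeta+\hat u_t-u_t)$ over $\zeta\in I$.

Apply the Azuma–Hoeffding inequality and a union bound over the $B\le T$ bins. With probability at least $1-2/T$, every value of $\hat g$ is within $B\sqrt{(\log T)/N_0}\le2\tau^3$ of the time average of these means.

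The bins have length at most $2\tau^3$, and (8) bounds the average of $|\hat u_t-u_t|$ by $\tau^3$. Hence $|\hat g-g|\le C\tau^3$ on $[-1,1]$.

For each endpoint $u$ of $\mathcal U$, it follows that $\Delta(u,\hat p(u))\le C\tau^3$. Assumption C gives $|\hat p(u)-p^*(u)|\le C\tau^{3/2}$, and so $|\hat q(u)-q^*(u)|\le C\tau^{3/2}$. Choose $\tau_1\le\tau_0/2$ small enough that this is at most $\tau/2$. Then $\mathcal W$ is nondegenerate and $Q\subset\mathcal W\subset Q^+$. ∎

## Appendix C. Proof for Section 5

**Proof of Theorem 3.** We use a centered form of the Prod update (Cesa-Bianchi et al. 2007). Consider $N$ experts with predictions $P_{t,i}\in[-1,2]$, uniform initial weights, and weighted mean $\bar P_t=\sum_i\nu_{t,i}P_{t,i}$. After a signal $s_t\in[-1,1]$, set
$$\nu_{t+1,i}=\nu_{t,i}\big(1+\lambda s_t(P_{t,i}-\bar P_t)\big),\qquad0<\lambda\le1/6.$$
The weights remain a probability vector. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every expert satisfies
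$$\sum_ts_t(P_{t,i}-\bar P_t)\le\frac{\log N}\lambda+\lambda\sum_t(P_{t,i}-\bar P_t)^2.\tag{12}$$
Fix an $\eta$-net of the utility class with values in $[0,1]$. Let $\mu^\circ$ be a member within $\eta$ of $\mu_*$.

*Warm-up.* Use the net as experts, with $\hat u_t=\bar P_t$, $s_t=2y_t-1$ and $\lambda=1/6$. Put $D_t=\mu^\circ(\mathsf c_t)-\hat u_t$. By (7), $\mathbb E_t[s_tD_t]\ge(D_t^2-\eta^2)/2$.

By Hoeffding's lemma, $\exp\sum_t\big(\lambda(\mathbb E_ts_t-s_t)D_t-\lambda^2D_t^2/2\big)$ is a supermartingale. So, with probability at least $1-1/T$,
$$\sum_t(\mathbb E_ts_t-s_t)D_t\le6\log T+\tfrac1{12}\sum_tD_t^2.$$
Adding (12) gives $\sum_tD_t^2\le24(H(\eta)+\log T)+2N_0\eta^2$. Therefore
$$\sum_{t\le N_0}(\hat u_t-u_t)^2\le48(H(\eta)+\log T)+6N_0\eta^2.$$

Take $\tau=\tau_1$ and $N_0=\lceil96\tau_1^{-12}(H(\eta)+\log T)\rceil$. If $N_0>T$ or $12\eta^2>\tau_1^6$, the theorem is trivial. Otherwise (8) holds, and the window is valid with probability at least $1-3/T$.

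*Tracking.* Let the experts be the curves $\mu(\mathsf c_t)+\tilde h(q)$. Here $\mu$ ranges over the net, and $\tilde h$ ranges over a $\delta$-net, made of continuous functions, of the $C$-Lipschitz maps from $\mathcal W$ to $[-1,1]$. The second net has log-size at most $C/\delta\le C\sqrt T$.

Let $P_t$ be the weighted mean curve, and update with the values at $q_t$ and the signal $s_t=y_t-q_t$. One expert has predictions $P_t^*$ within $\eta+\delta$ of $u_t+h(q_t)$. Since $|e_t|\le3$,
$$(P_t^*-P_t(q_t))^2\le18\bar e_t^2+2(\eta+\delta)^2.$$
Combine (12) with Lemma 3, and take $\lambda$ to be a small enough structural constant. This gives
$$\mathbb E\sum_t\bar e_t^2\le C\big(H(\eta)+\sqrt T+T\eta^2+T\delta^2\big).$$
Apply Theorem 1 and add the warm-up cost $N_0+3$. ∎

## Appendix D. Proofs for the upper bound in Section 6

### D.1 Proof of Proposition 2

The policy keeps positive weights $\nu_i$, initially uniform, and posts $\pi_i$ with probability $\nu_i$. We describe one round, omit the index $t$, and write $r_i=r(u_t,\pi_i)$. Put
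$$D_i(p)=\Lambda^{-1}\operatorname{dist}(p,A_i)^\beta+\varepsilon,\qquad G=\sum_i\nu_iD_i,\qquad\bar D_i=\sum_j\nu_jD_i(\pi_j)\in[0,2].$$
Exchanging the order of summation gives
$$S:=\sum_j\nu_jG(\pi_j)=\sum_i\nu_i\bar D_i.\tag{13}$$

*Step 1: a partition of the prices.* By B, on every interval $I\subset[0,1]$ the revenue is within $L_1|I|^\beta$ of a polynomial of degree $k$, for a structural $L_1$. Starting from $[0,1]$, bisect a cell $I$ as long as
$$4(1+\sqrt{k+1})L_1|I|^\beta>\inf_IG.$$

If a cell of length $\ell$ is bisected, Markov's inequality shows that experts of total weight at least $1/2$ have a landmark within $C\ell$ of it. Each expert is that close to at most $CK$ dyadic cells of length $\ell$. So at most $2CK$ cells of each length are bisected.

Since $G\ge1/T$, only $O(\log T)$ lengths occur. Thus $k+1$ times the number of cells is at most a deterministic number $m_0\le C\log T$.

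*Step 2: revenue estimates.* Let $\varphi(p)$ list the monomials $1,p,\dots,p^k$ multiplied by the indicator of each cell. With $^+$ denoting the pseudoinverse, define
$$\Sigma=\sum_j\nu_j\varphi(\pi_j)\varphi(\pi_j)^\top,\qquad\lambda_i=\varphi(\pi_i)^\top\Sigma^+\varphi(\pi_i),\qquad X_i=\varphi(\pi_i)^\top\Sigma^+\varphi(p_t)\,p_ty_t.$$
Then $\mathbb E_tX_i^2\le\lambda_i$. The matrix $\Sigma$ is block diagonal, so $\sum_{i:\pi_i\in I}\nu_i\lambda_i\le k+1$ for each cell $I$. Hence $\sum_i\nu_i\lambda_i\le m_0$.

The estimate is unbiased for the polynomial part of the revenue. Let $I$ contain $\pi_i$, and let $\nu(I)$ be the weight of the experts whose prices lie in $I$. Cauchy–Schwarz applied to the remainder gives
$$|\mathbb E_tX_i-r_i|\le b_i:=L_1|I|^\beta\big(1+\sqrt{\lambda_i\nu(I)}\big).$$
A second use of Cauchy–Schwarz and the stopping rule give
$$\sum_i\nu_ib_i\le\sum_I(1+\sqrt{k+1})L_1|I|^\beta\nu(I)\le S/4.\tag{14}$$

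*Step 3: the update.* Let $\eta=\sqrt{\log N/(m_0T)}$. If $\eta>1$ the claim is trivial, so assume $\eta\le1$. Let $\bar X_i$ be $X_i$ clipped to $[-1/\eta,1/\eta]$. Clipping changes the mean by at most $\eta\lambda_i$. Define
$$B_i=b_i+2\eta\lambda_i,\qquad U_i=\begin{cases}\bar X_i+B_i,&B_i\le1,\\1,&B_i>1,\end{cases}\qquad s_i=U_i-\bar D_i/2.$$
The policy multiplies $\nu_i$ by $e^{\eta s_i}$ and normalizes. We have
$$\mathbb E_te^{\eta(r_i-U_i)}\le1,\qquad\mathbb E_tU_i\le r_i+2B_i,\qquad\mathbb E_ts_i^2\le2\lambda_i+2.\tag{15}$$
These are immediate when $B_i>1$. When $B_i\le1$, the last two follow from the moment bounds above. For the first, use $e^{-x}\le1-x+x^2$ on $[-1,1]$ to get
$$\mathbb E_te^{-\eta\bar X_i}\le\exp(-\eta\mathbb E_t\bar X_i+\eta^2\lambda_i)\le\exp(-\eta r_i+\eta B_i).$$

By (13) and (14), the average penalty $S/2$ offsets the average bias $2\sum_i\nu_ib_i$. Also $\eta s_i\le2$, and $e^x\le1+x+2x^2$ for $x\le2$. Therefore
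$$\eta^{-1}\mathbb E_t\log\sum_i\nu_ie^{\eta s_i}\le\sum_i\nu_ir_i+12\eta m_0.$$

*Step 4: summation.* The logarithms telescope over rounds, so
$$\mathbb E\max_i\sum_ts_{t,i}\le\frac{\log N}\eta+\mathbb E\sum_tr(u_t,p_t)+12\eta m_0T.$$
The first bound in (15) gives $\mathbb E\sum_i\exp\big(\eta\sum_t(r_{t,i}-U_{t,i})\big)\le N$. By Jensen's inequality,
$$\mathbb E\max_i\sum_t(r_{t,i}-U_{t,i})\le\frac{\log N}\eta.$$

Add the two bounds and evaluate both maxima at the good expert, which may depend on the sample path. By (9), its price loses at most $\Lambda\varepsilon$ in each round, and it satisfies $\bar D_{t,i}\le\mathbb E_t\Delta(u_t,p_t)+2\varepsilon$. We obtain
$$\tfrac12\mathrm{Regret}(T)\le(\Lambda+1)T\varepsilon+\frac{2\log N}\eta+12\eta m_0T.$$
Substituting $\eta$ proves the claim. ∎

### D.2 Proof of Proposition 3

Let $\mathcal U_*$ be the closure of $\mu_*(\mathcal C)$. For $p\in[0,1]$, the gap $\Delta(u,p)$ is $2L$-Lipschitz in $u$, so E holds on $\mathcal U_*$.

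For $u\in\mathcal U_*$, extend $r(u,p)=pg(p-u)$ to all real $p$. It equals $p$ for $p\le0$ and vanishes for $p\ge1$. Its maximum is at least $r(u,1/(2L))\ge1/(4L)$. Since $\Delta(u,\cdot)\ge0$ on $\mathbb R$ and $|\partial_p^2r|\le3L$,
$$|\partial_pr|\le\sqrt{6L\Delta}.\tag{16}$$
We again use $\psi=g/f-z$ and the first identity in (10), wherever $f>0$.

*Step 1: some derivative of $\psi$ is bounded away from zero.* Let $a>0$ be a small constant, fixed below. Call $z_0$ *relevant* if $\Delta(u,u+z_0)\le a^{2\beta-2}$ for some $u\in\mathcal U_*$.

For small $a$, such a point has $u+z_0\in(0,1)$ and $g(z_0)\ge1/(8L)$. Then (16) gives $f(z_0)\ge1/(16L)$ and $|\psi(z_0)-u|\le Ca^{\beta-1}$. On a neighborhood of $z_0$ whose size does not depend on $a$, we have $f\ge c$ and $\|\psi\|_{C^{\beta-1}}\le C$.

Suppose that $|\psi^{(j)}(z_0)|\le a^{\beta-2}$ for all $1\le j\le k-1$. Taylor's theorem gives $|\psi(z)-u|\le Ca^{\beta-1}$ for $|z-z_0|\le a$. By (10), $\Delta(u,u+z)\le Ca^\beta$ there. For small $a$ these prices have positive revenue, so they lie in $[0,1]$. Assumption E then gives $2a\le C_0(Ca^\beta)^\alpha$. Since $\alpha\beta>1$, we can fix $a$ so that this is false.

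Now cut $[-1,1]$ into cells of sufficiently small constant length, and keep those containing a relevant point. By Hölder continuity, throughout each kept cell we have $f\ge c$ and $|\psi^{(j)}|\ge c$ for one index $j\in\{1,\dots,k-1\}$.

*Step 2: monotone pieces.* Cut each kept cell at the zeros of $\psi',\dots,\psi^{(j-1)}$. By Rolle's theorem, this produces a bounded number of closed *pieces*. Let $\varrho(z)$ be the distance from $z$ to the endpoints of its piece.

Inside a piece, each of $\psi',\dots,\psi^{(j)}$ has constant sign. So for $1\le i<j$, the function $|\psi^{(i)}|$ is monotone. Integrating from the endpoint where it is smaller turns a bound $|\psi^{(i+1)}|\ge c\varrho^{b}$ into $|\psi^{(i)}|\ge c\varrho^{b+1}$. By induction, $|\psi'|\ge c\varrho^{k-2}$.

For $z,z'$ in one piece, put $M=\max\{\varrho(z),\varrho(z'),|z-z'|\}$. Since $\varrho$ is concave, it is at least $M/4$ on the middle half of the segment between them. Hence
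$$|\psi(z)-\psi(z')|\ge c|z-z'|M^{k-2}.\tag{17}$$

*Step 3: the code.* Put $n_1=\lceil\varepsilon^{-1/(2\beta-2)}\rceil$. On each piece, place mesh points at the relative positions $\frac12(i/n_1)^2$ and $1-\frac12(i/n_1)^2$, for $0\le i\le n_1$. The mesh interval containing $z$ has length at most $\sqrt{2\varrho(z)}/n_1+1/n_1^2$.

On each mesh interval, record a Taylor polynomial of $\psi$ of degree $k-1$ in the relative coordinate, with coefficients rounded to multiples of $\varepsilon$. Since $\beta-1\ge k-2$, the resulting function satisfies
$$|\tilde\psi(z)-\psi(z)|\le C\big(\sqrt\varepsilon\,\varrho(z)^{(k-2)/2}+\varepsilon\big).\tag{18}$$
Record also the endpoints of each piece to accuracy $\varepsilon$.

For $u\in\mathcal U_*$, choose a maximizer $z^*(u)$ of $(u+z)g(z)$. If $u_1<u_2$, adding the two optimality inequalities gives $g(z^*(u_2))\ge g(z^*(u_1))$. Since $f>0$ at maximizers, $z^*$ is nonincreasing.

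For $\tilde u\in[0,1]$, let $u'$ be the smallest point of $\mathcal U_*$ nearest to $\varepsilon\lfloor\tilde u/\varepsilon\rfloor$. The index of the leftmost piece containing $z^*(u')$ is a monotone function of $\lfloor\tilde u/\varepsilon\rfloor$ with boundedly many values. Record this *selector* too. The whole code has $O(n_1\log(1/\varepsilon))$ bits.

*Step 4: decoding.* Let $u\in\mathcal U_*$ and $|\tilde u-u|\le\varepsilon$. Then $|u'-\tilde u|\le3\varepsilon$ and $|u'-u|\le4\varepsilon$.

In each piece, let $\hat z$ minimize $|\tilde\psi-\tilde u|$ up to an error $\varepsilon$, using a fixed rule in the relative coordinate. The code and $\tilde u$ determine $\hat z$ to accuracy $\varepsilon$.

Let $\zeta$ minimize $|\psi-u'|$ on the same piece. Put $X=|\hat z-\zeta|$ and $Y=|\psi(\hat z)-\psi(\zeta)|$, and define $M$ for this pair as in (17). Because $\psi(\zeta)$ is the projection of $u'$ onto the range of $\psi$, (18) gives
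$$Y=|\psi(\hat z)-u'|-|\psi(\zeta)-u'|\le C\big(\sqrt\varepsilon M^{(k-2)/2}+\varepsilon\big).$$
So either $Y\le C\varepsilon$ or $Y^2\le C\varepsilon M^{k-2}$. In both cases, $X\le1$ and (17) yield
$$cX^k\le XY\le C\varepsilon.\tag{19}$$

The advised price is the decoded value of $\mathsf P(\tilde u+\hat z)$ for the selected piece. In that piece $\zeta=z^*(u')$ and $\psi(\zeta)=u'$. By (10) and (19), $\Delta(u',u'+\hat z)\le LXY\le C\varepsilon$. Rounding and replacing $u'$ by $\tilde u$ move the price by $O(\varepsilon)$, and projection cannot lower revenue. So the advised price loses $O(\varepsilon)$ at $u'$.

The landmarks are the decoded values of $\mathsf P(\tilde u+z)$, where $z$ runs over the two endpoints and the point $\hat z$ of every piece. Fix $p\in[0,1]$. If $\Delta(u',p)>a^{2\beta-2}$, the second bound in (9) holds at $u'$ for large $\Lambda$.

Otherwise $z=p-u'$ lies in a piece. Let $\rho=\min\{\varrho(z),|z-\zeta|\}$. Within $\rho/2$ of $z$, (17) gives
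$$|\psi-u'|\ge|\psi-\psi(\zeta)|\ge c\rho^{k-1}.$$
By (10), moving the price by $\rho/2$ in the appropriate direction raises revenue by at least $c\rho^k$. Hence $\Delta(u',p)\ge c\rho^k$, and (19) gives
$$\operatorname{dist}(p,A)^\beta\le C(\rho+X+\varepsilon)^\beta\le C(\Delta(u',p)+\varepsilon).$$
Both bounds pass from $u'$ to $u$ by Lipschitz continuity. The required family consists of the decoders of all codes. ∎

### D.3 Proof of Theorem 4

We need a family of index predictors, one of which is within $\varepsilon$ of $u_t$ in every round. A Euclidean net of the parameter ball has log-size at most $d\log(1+2C_\theta/\varepsilon)$.

A second family follows the mistake-list construction of Ben-David et al. (2009). A predictor is a list of at most $C_\theta^2/\varepsilon^2$ pairs, each consisting of a round and a sign. It starts with $\hat\theta=0$. In round $t$ it adds $\pm\varepsilon\mathsf c_t$ for each listed pair $(t,\pm)$, and then predicts $\mathsf c_t^\top\hat\theta$.

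Whenever the prediction error exceeds $\varepsilon$, an update with the correct sign lowers $\|\hat\theta-\theta_*\|_2^2$ by at least $\varepsilon^2$. So on every context sequence some list is $\varepsilon$-accurate throughout. This family has log-size at most $C\varepsilon^{-2}\log T$.

Take the smaller family, project its predictions onto $[0,1]$, and compose with the maps of Proposition 3. Proposition 2 gives
$$\mathrm{Regret}(T)\le C\Big(T\varepsilon+\sqrt{T\big(\varepsilon^{-1/(2\beta-2)}+\min\{d,\varepsilon^{-2}\}\big)}\,\log T\Big).$$
Choose $\varepsilon=T^{-(2\beta-2)/(4\beta-3)}$ if $d\le\sqrt T$, and $\varepsilon=T^{-1/4}$ otherwise. ∎

## Appendix E. Proofs of the lower bounds

### E.1 A hypercube bound and optimality in Corollary 2

**Lemma 5.** Fix a smooth, compactly supported noise density. Suppose there are $m\le T$ contexts whose utilities can equal $u_0+\varepsilon\omega_j$ for any $\omega\in\{\pm1\}^m$. Suppose $\varepsilon\le c\sqrt{m/T}$ for a small enough $c$, and
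$$\Delta(u_0+\varepsilon,p)+\Delta(u_0-\varepsilon,p)\ge\ell\qquad\text{for all }p\in[0,1].$$
Then every policy has regret at least $T\ell/4$ for some $\omega$.

*Proof.* Present the contexts cyclically, and reveal $v_t$ after each round. Since $f\ge0$ has bounded second derivative, $\sqrt f$ is Lipschitz. A shift by $2\varepsilon$ therefore has squared Hellinger distance at most $C\varepsilon^2$.

Flipping $\omega_j$ affects at most $2T/m$ valuations, so the two transcript laws are within total variation $1/2$. In each round with context $j$, their expected losses then sum to at least $\ell/2$. Average over $\omega$ and sum over rounds. ∎

For Corollary 2, use the unperturbed instance in the lower bound of Fan et al. (2026). It has a $C^\infty$ tail and satisfies A–C on an interval $\mathcal U$ of length $1/32$. Valuations lie in $[0,1]$ for every $u\in\mathcal U$, and $p^*$ has slope $1/2$. Thus we may take $\ell=c\varepsilon^2$, with $u_0$ the midpoint of $\mathcal U$.

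Add to $u_0$ a signed sum of $m\asymp T^{d/(d+2\gamma)}$ disjoint smooth bumps, with width of order $m^{-1/d}$ and height $\varepsilon=c\sqrt{m/T}$. The height is of order $cm^{-\gamma/d}$, so for small $c$ these functions lie in the Hölder ball. Lemma 5 gives regret $\Omega(T^{d/(d+2\gamma)})$.

The bound $\Omega(R_T)$ follows by realizing the hard instances of Fan et al. with the utility $u_{\min}+\mathsf c_1/32$, where $\mathsf c_1$ is the first coordinate of the context. ∎

### E.2 Proof of Theorem 5(1)

Let $\rho(p)=\frac18-(p-0.3)^2(p-0.4)^2$. On $[0.123,0.55]$ we have $\rho\ge0.12$ and $|\rho'|\le0.05$, and also $\rho(0.123)<0.123$. So $\rho(p)/p$ is strictly decreasing and below $1$ on that interval.

Let $\chi_0$ rise smoothly from $0$ to $1$ on $[0.123,0.124]$, and let $\chi_1$ fall smoothly from $1$ to $0$ on $[0.5,0.55]$. Then
$$S(p)=1-\chi_0(p)+\chi_0(p)\chi_1(p)\rho(p)/p$$
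is a $C^\infty$ tail function. It satisfies $pS(p)\le1/8$, with equality exactly at the nondegenerate maxima $0.3$ and $0.4$.

Let $u_0$ be the mean of this law, and set $g(z)=S(z+u_0)$. At utility $u_0+x$ the revenue is $pS(p-x)$. For small $|x|$ it is uniformly strongly concave on fixed neighborhoods of $0.3$ and $0.4$, and its gap is bounded below elsewhere. Hence E holds with $\alpha=1/2$. Valuations remain in $[0,1]$.

We have $pS(p-x)\le\frac18+xS(p-x)$, with equality when $p-x\in\{0.3,0.4\}$. For $\varepsilon\le0.01$, this gives
$$\Delta(u_0+\varepsilon,p)\ge\varepsilon\big(S(0.3)-S(0.34)\big)\quad(p\ge0.35),$$
$$\Delta(u_0-\varepsilon,p)\ge\varepsilon\big(S(0.36)-S(0.4)\big)\quad(p<0.35).$$
So Lemma 5 applies with $\ell=c\varepsilon$.

Take $m=\min\{d-1,\lfloor\sqrt T\rfloor\}$ and $\varepsilon=c\sqrt{m/T}$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$, use the contexts $(\mathbf e_0+\mathbf e_j)/\sqrt2$ and
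$$\theta_*=\sqrt2\Big(u_0\mathbf e_0+\varepsilon\sum_j\omega_j\mathbf e_j\Big).$$
Then $\|\theta_*\|_2\le2$, and the regret is at least $c\sqrt{mT}$. ∎

### E.3 Proof of Theorem 5(2)

We build a convex reciprocal tail whose curvature is concentrated on a small set. That set is spread widely enough to give the growth condition, yet it leaves many nearly flat cells.

*Step 1: the curvature profile.* Put $\kappa=1/\alpha$ and $\iota=\kappa/\beta-1>0$. Let $w=2^{-J}$ be within a factor two of $c_1T^{-1/(2\beta+1)}$, with $c_1$ chosen last. Let $b\ge0$ be an even smooth function supported on $[-1,1]$ with integral one. For a small constant $a$, set $\gamma_l=a2^{-l(1+\iota)}$ and
$$F(y)=w^{\beta-2}+\sum_{l=0}^{J-8}2^{-l\iota}\gamma_l^{\beta-2}\sum_{i\in\mathbb Z}b\Big(\frac{y-i2^{-l}}{\gamma_l}\Big).$$
The bumps of level $l$ are disjoint and together have $C^{\beta-2}$ norm at most $C2^{-l\iota}$. So $\|F\|_{C^{\beta-2}}\le C$.

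Every interval $I$ of length at most one satisfies
$$\int_IF\ge c|I|^{\kappa-1}.\tag{20}$$
If $|I|<2^{10}w$, the constant term suffices. Otherwise $I$ contains a whole bump of a level with $2^{-l}\in(|I|/4,|I|/2]$, and that bump has mass $a^{\beta-1}2^{-l(\kappa-1)}$.

At most $1/(64w)$ bumps meet $[0,1]$, and their total length is at most $Ca$. So for small $a$, there are $M\ge1/(20w)$ dyadic cells of length $w$ in $[0.3,0.4]$ on which $F=w^{\beta-2}$. Let $z_1,\dots,z_M$ be their centers.

*Step 2: the instances.* Let $\chi$ be a smooth nonnegative cutoff, supported on $[0.2,0.5]$ and equal to one on $[0.25,0.45]$. For a small constant $a'$, define $G_0$ by $G_0=1$ on $(-\infty,0.1]$ and
$$G_0''(y)=800\,b\big(100(y-\tfrac18)\big)+a'\chi(y)F(y).$$
On $[0.2,1]$, the function $G_0$ is within $O(a')$ of $8y$, together with its first derivative.

Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)$, with $\varphi(0)=0$, $\varphi'(0)>0$ and $|\varphi''|\le\frac12$. For $\omega\in\{\pm1\}^M$, and with $\chi_1$ as in E.2, put
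$$G_\omega(y)=G_0(y)+a'w^\beta\sum_j\omega_j\varphi\Big(\frac{y-z_j}w\Big),\qquad S_\omega=\chi_1/G_\omega.$$
Each $G_\omega$ is convex and nondecreasing, with $G_\omega''\ge a'F/2$ on $[0.25,0.45]$. So $S_\omega$ is the tail of a variable $X\in[0.1,0.55]$, and $\|S_\omega\|_{C^\beta}\le C$.

Set $x_j=G_0(z_j)/G_0'(z_j)-z_j$, which is $O(a')$. Context $j$ is $(1,x_j)/\sqrt2$, the parameter is $\sqrt2(\mathbb EX,1)$, and the noise is $X-\mathbb EX$. The valuation is then $x_j+X\in[0,1]$. Present the contexts cyclically.

*Step 3: revenue geometry.* At context $j$, the price $x_j+y\in[0,1]$ earns at most $(x_j+y)/G_\omega(y)$, with equality for $y\le0.5$. The derivative of this ratio is $\Phi/G_\omega^2$, where
$$\Phi=G_\omega-(x_j+y)G_\omega',\qquad\Phi'=-(x_j+y)G_\omega''\le0.$$
Without the perturbation, $\Phi$ decreases strictly through zero at $z_j$. The perturbation vanishes at the ends of cell $j$. So the maximizer $y^*$ lies in that cell.

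Let $V$ be the maximal revenue. The line $(x_j+y)/V$ is tangent to $G_\omega$ at $y^*$. Therefore
$$\Delta\ge\frac V{G_\omega(y)}\Big(G_\omega(y)-G_\omega(y^*)-G_\omega'(y^*)(y-y^*)\Big)\ge c|y-y^*|^\kappa.$$
The last step applies (20) to the interval of length $\frac12\min\{|y-y^*|,0.05\}$ that starts at $y^*$ and points toward $y$. This proves the growth condition, and hence E.

We also have $\Phi(z_j)=-(x_j+z_j)a'\varphi'(0)\omega_jw^{\beta-1}$, and $|\Phi'|\le Cw^{\beta-2}$ on cell $j$. So the choice $y=z_j$ loses at least $cw^\beta$. Since $\Phi$ is monotone, so does every $y$ with $\omega_j(y-z_j)\ge0$.

Let $\omega^{(j)}$ be $\omega$ with coordinate $j$ flipped. At context $j$, the losses of any price under $\omega$ and $\omega^{(j)}$ thus sum to at least $cw^\beta$.

*Step 4: information.* These two instances have different sale probabilities only when the price, minus the shift of the current context, lies in cell $j$. Let $N_j$ count such rounds. In those rounds the probabilities are bounded away from $0$ and $1$ and differ by at most $Cw^\beta$. The chain rule gives
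$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})\le Cw^{2\beta}\,\mathbb E_\omega N_j.$$

Since $\sum_jN_j\le T$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $j$, by $C\sqrt{Tw^{2\beta+1}}$. This is at most $1/2$ when $c_1$ is small.

Each context occurs at least $T/(2M)$ times. Averaging over $\omega$ therefore gives regret at least $cTw^\beta$, which is of order $T^{\frac{\beta+1}{2\beta+1}}$. ∎
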